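\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tw}{\tilde w}
\newcommand{\tv}{\tilde v}
\newcommand{\tr}{\tilde\rho}
\newcommand{\e}{\mathrm{e}}

\title{Vehicle Counting for Neural Operator Stabilization\\ of Stop-and-go Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang, Zhong and Yu that the backstepping controller for Aw-Rascle-Zhang (ARZ) traffic remains exponentially stabilizing when its kernels are replaced by neural operator (NO) approximations. Existing proofs rest on the solvability theory of the kernel equations and on a Lyapunov functional. Neither is needed. The exact controller is a constant times the number of excess vehicles on the road. Conservation of vehicles then gives a scalar convolution inequality for the control error, and Young's inequality finishes the proof. The constants are explicit, and the original decay rate is recovered under a weaker accuracy condition. We also prove local exponential stability of the nonlinear model, which the original theorem asserts without a separate argument.
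\end{abstract}

\section{Introduction}
Stop-and-go waves on a congested freeway can be suppressed by acting at one end of the road. For the ARZ model \cite{AR,Z}, Yu and Krstic \cite{YK} designed such controllers by backstepping. Bhan, Shi and Krstic \cite{BSK} proposed to learn backstepping kernels with neural operators, and Zhang, Zhong and Yu \cite{ZZY,ZZY2} brought this approach to traffic. The main theorem of \cite[Section 3]{ZZY} says that sufficiently accurate kernels preserve exponential stability. Its proof inserts the learned kernels into the backstepping transformation and absorbs four perturbation terms in a Lyapunov functional. This requires the kernels and their derivatives to be accurate on a whole triangle.

The simplest earlier argument that we know is the gain-only method of Vazquez and Krstic \cite{VK}, which applies to general $2\times2$ systems. It keeps the exact transformation, so that the error enters only at the boundary, and we adopt this idea. That method still needs the existence theory for the direct and inverse kernels, the derivation of a target system from the kernel equations, and a Lyapunov analysis. Two more known ideas are used below. One is to describe a hyperbolic system by the history of a boundary value \cite{KK,AD}; see \cite{BAB} for recent work. The other is the cumulative vehicle count, a classical tool for first-order traffic models \cite{N}.

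\medskip\noindent\textbf{Contributions}.
We observe that the ARZ kernels are an exponential and a constant, and that the integral in the backstepping transformation is a vehicle count. We have not found this observation in earlier work. With it, the target system comes from subtracting the two plant equations, and the inverse transformation from a scalar linear ODE. A single convolution estimate replaces the Lyapunov analysis. Section~\ref{sec:main} contains this proof and uses no result from backstepping theory. Section~\ref{sec:law} obtains the second theorem of \cite{ZZY} from the same formulas. Section~\ref{sec:nl}, which has no counterpart in \cite{ZZY,VK}, proves the nonlinear assertion.

\section{Background for the ARZ control problem}
The density $\rho$ and velocity $v$ on the road $[0,L]$ obey
\begin{equation}\label{arz}
\begin{gathered}
\rho_t+(\rho v)_x=0,\qquad
(\partial_t+v\partial_x)(v-V(\rho))=\frac{V(\rho)-v}{\tau},\\
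(\rho v)(0,t)=q^\star,\qquad v(L,t)=v^\star+U(t).
\end{gathered}
\end{equation}
Here $\tau>0$, $v^\star=V(\rho^\star)$, $q^\star=\rho^\star v^\star$, and $V$ is smooth near $\rho^\star>0$. The equilibrium is congested, meaning that $\lambda_1=v^\star$ and $\lambda_2=-\rho^\star V'(\rho^\star)-v^\star$ are positive. Put
\[
r=\frac{\lambda_2}{\lambda_1},\qquad
t_f=\frac L{\lambda_1}+\frac L{\lambda_2},\qquad
k=\frac1{\tau(\lambda_1+\lambda_2)},\qquad
c(x)=-\frac1\tau\e^{-x/(\tau\lambda_1)}.
\]
With $\tr=\rho-\rho^\star$, $\tv=v-v^\star$ and $\tw=\e^{x/(\tau\lambda_1)}(\tv-V'(\rho^\star)\tr)$, the linearization of \eqref{arz} is
\begin{equation}\label{lin}
\tw_t+\lambda_1\tw_x=0,\quad \tv_t-\lambda_2\tv_x=c(x)\tw,\quad
\tw(0,t)=-r\tv(0,t),\quad \tv(L,t)=U(t).
\end{equation}
We write $X(t)=(\tw,\tv)(\cdot,t)$, and $\|\cdot\|_p$ for the norm of $L^p(0,L)$. Solutions of \eqref{lin} are weak solutions in $C([0,\infty);L^2)$. Their boundary values are defined in $L^2_{\rm loc}$ along the characteristics.

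The backstepping kernels are the $C^1$ solution on $0\le\xi\le x\le L$ of
\begin{equation}\label{ker}
\begin{aligned}
\lambda_2K^w_x-\lambda_1K^w_\xi&=c(\xi)K^v, &\qquad K^w(x,x)&=-c(x)/(\lambda_1+\lambda_2),\\
K^v_x+K^v_\xi&=0, & K^v(x,0)&=-K^w(x,0).
\end{aligned}
\end{equation}
In \cite{ZZY,ZZY2} the factor $c(\xi)$ is misprinted as $c(x)$. It arises from substituting \eqref{lin} into $\int_0^xK^v(x,\xi)\tv_t(\xi,t)\,d\xi$, so the target system used there requires $c(\xi)$.

Given NO-approximated kernels $\hat K^w,\hat K^v$, the control law is
\begin{equation}\label{law}
U(t)=\int_0^L\big(\hat K^w(L,\xi)\tw(\xi,t)+\hat K^v(L,\xi)\tv(\xi,t)\big)\,d\xi.
\end{equation}
We assume only that the two gains are measurable and that
\begin{equation}\label{acc}
|\hat K^w(L,\xi)-K^w(L,\xi)|\le\epsilon,\qquad
|\hat K^v(L,\xi)-K^v(L,\xi)|\le\epsilon\qquad(0\le\xi\le L).
\end{equation}
Every neural operator with accuracy $\epsilon$ in the sense of \cite{ZZY} satisfies \eqref{acc}.

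\section{Vehicle counting for NO-approximated backstepping kernels}\label{sec:main}
We begin by writing the kernels down.

\begin{lemma}\label{lem:ker}
The unique solution of \eqref{ker} is $K^w=k\,\e^{-\xi/(\tau\lambda_1)}$, $K^v=-k$.
\end{lemma}
\begin{proof}
Substitution shows that this is a solution. The difference of two solutions has $K^v(x,\xi)=-g(x-\xi)$, where $g=K^w(\cdot,0)$. Integrating the first equation along its characteristic from the diagonal to $(x,0)$ gives $|g(x)|\le k\int_0^x|g|$. Hence $g=0$, and both components of the difference vanish.
\end{proof}

Set
\begin{equation}\label{count}
z=\e^{-x/(\tau\lambda_1)}\tw,\qquad
n=k\int_0^x(z-\tv)\,d\xi=\frac1{\tau\rho^\star}\int_0^x\tr\,d\xi,\qquad
\beta=\tv-n.
\end{equation}
Thus $\tau\rho^\star n(x,t)$ is the number of excess vehicles in $[0,x]$. By Lemma~\ref{lem:ker}, the exact backstepping control is $n(L,t)$.

\begin{theorem}\label{thm:main}
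Let $\nu>0$, and suppose that \eqref{acc} holds with
\begin{equation}\label{small}
\theta:=2\lambda_2\epsilon\int_0^{t_f}\e^{\nu s/2}\,ds<1.
\end{equation}
Put $\kappa=4(1+r)\big(r^{-1}+(1+2kL)^2\big)$. Then every solution of \eqref{lin}, \eqref{law} satisfies
\begin{equation}\label{decay}
\|X(t)\|_2^2\le\frac{\kappa}{1-\theta^2}\,\e^{-\nu(t-t_f)}\|X(0)\|_2^2\qquad(t\ge0).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The count obeys the same equation as the velocity.} By \eqref{lin},
\[
z_t+\lambda_1z_x=-z/\tau=\tv_t-\lambda_2\tv_x .
\]
Hence $(z-\tv)_t+(\lambda_1z+\lambda_2\tv)_x=0$, which is conservation of vehicles. The flux $\lambda_1z+\lambda_2\tv$ vanishes at $x=0$, so
\[
n_t-\lambda_2n_x=-k(\lambda_1z+\lambda_2\tv)-\lambda_2k(z-\tv)=-z/\tau .
\]
Therefore $\beta_t=\lambda_2\beta_x$. Since $\tw(0,t)=-r\beta(0,t)$, there is one function $h\in L^2_{\rm loc}[-t_f,\infty)$ such that
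\begin{equation}\label{wave}
\beta(x,t)=h\Big(t-\frac{L-x}{\lambda_2}\Big),\qquad
\tw(x,t)=-r\,h\Big(t-\frac L{\lambda_2}-\frac x{\lambda_1}\Big).
\end{equation}
On $[-t_f,0]$ it records the initial data. For $t>0$ it is the control error $h(t)=U(t)-n(L,t)$.

\emph{The count is an average.} By \eqref{count}, $n_x+kn=k(z-\beta)$ and $n(0,t)=0$, so
\begin{equation}\label{avg}
n(x,t)=\int_0^xk\,\e^{-k(x-\xi)}(z-\beta)(\xi,t)\,d\xi .
\end{equation}
This is convolution with a positive function of mass at most one. Thus $\|n\|_p\le\|\tw\|_p+\|\beta\|_p$, and
\begin{equation}\label{norm}
\|\tw\|_p+\|\tv\|_p\le2\big(\|\tw\|_p+\|\beta\|_p\big)\qquad(1\le p\le\infty).
\end{equation}
By \eqref{wave}, $H(t):=\lambda_2\int_{t-t_f}^th^2=r^{-1}\|\tw\|_2^2+\|\beta\|_2^2$. From \eqref{norm} and from $\|n\|_2\le2kL\|X\|_2$ we get
\begin{equation}\label{equiv}
\|X(t)\|_2^2\le4(1+r)H(t)\le\kappa\|X(t)\|_2^2 .
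\end{equation}

\emph{The error is bounded by its own past.} By \eqref{acc}, \eqref{norm} with $p=1$, and \eqref{wave}, for almost every $t>0$,
\begin{equation}\label{key}
|h(t)|\le\epsilon\big(\|\tw\|_1+\|\tv\|_1\big)\le2\epsilon\big(\|\tw\|_1+\|\beta\|_1\big)
=2\lambda_2\epsilon\int_0^{t_f}|h(t-s)|\,ds .
\end{equation}
So $\e^{\nu t/2}|h(t)|$ is at most its own convolution with a kernel of mass $\theta$. Young's convolution inequality gives
$\int_0^t\e^{\nu s}h^2\,ds\le\theta^2\int_{-t_f}^t\e^{\nu s}h^2\,ds$. Consequently
\[
\e^{\nu(t-t_f)}H(t)\le\lambda_2\int_{-t_f}^t\e^{\nu s}h^2\,ds
\le\frac{\lambda_2}{1-\theta^2}\int_{-t_f}^0\e^{\nu s}h^2\,ds\le\frac{H(0)}{1-\theta^2},
\]
and \eqref{equiv} yields \eqref{decay}.
\end{proof}

The same formulas show that a solution exists for all $L^2$ data. For smooth $h$, define $\tw,\beta,n$ by \eqref{wave}, \eqref{avg} and put $\tv=\beta+n$. The residual $E=n_t-\lambda_2n_x+z/\tau$ satisfies $E_x+kE=0$ and $E(0,t)=0$, so it vanishes. Hence the first three equations of \eqref{lin} hold, and by density they hold for every $h\in L^2_{\rm loc}$. By the estimate in \eqref{key}, the outlet condition has the form $h(t)=\int_0^{t_f}G(s)h(t-s)\,ds$ with $\int|G|\le\theta$. With $h$ prescribed on $[-t_f,0]$, this is a contraction in $L^2(0,\infty)$.

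We now put the estimate in the form stated in \cite{ZZY}.

\begin{corollary}\label{cor}
Let $\nu>0$, $a\ge r^2$, $0<m_1\le\sqrt{a/(\lambda_1\lambda_2)}\,\e^{-\nu t_f/2}$ and $m_2=2\kappa\e^{\nu t_f}m_1$. If
\[
\eta:=\nu-\frac{2a\epsilon(1+L)(2\lambda_2+\lambda_1)}{m_1\lambda_2}>0,
\]
then \eqref{small} holds and $\|X(t)\|_2^2\le\e^{-\eta t}\frac{m_2}{m_1}\|X(0)\|_2^2$. The bound even holds with $\nu$ in place of $\eta$.
\end{corollary}
\begin{proof}
We have $a/m_1\ge r\sqrt{\lambda_1\lambda_2}\,\e^{\nu t_f/2}$ and $2\lambda_2+\lambda_1\ge2\sqrt{2\lambda_1\lambda_2}$. So $\eta>0$ implies $\nu>4\sqrt2\,\lambda_2\epsilon\,\e^{\nu t_f/2}\ge\sqrt2\,\nu\theta$. Apply \eqref{decay} with $\theta^2<1/2$.
\end{proof}

The corollary covers every choice of $\nu,a,m_1,\epsilon$ allowed in the proof in \cite{ZZY}. That proof needs $a>r^2$ and takes $m_1$ to be a coercivity constant of its Lyapunov functional. Testing the functional on states concentrated near $x=L$ gives $m_1\le\e^{-\nu L/\lambda_1}/\lambda_1$ and $m_1\le a\e^{-\nu L/\lambda_2}/\lambda_2$. Our bound on $m_1$ is the geometric mean of these two. No value of $m_2$ is given in \cite{ZZY}; ours is independent of $\epsilon$.

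\section{Vehicle counting for the NO-approximated control law}\label{sec:law}
In the second scheme of \cite{ZZY}, the input itself is assumed to lie within $\epsilon$ of the exact feedback.

\begin{theorem}
If a solution of \eqref{lin} has $|U(t)-n(L,t)|\le\epsilon$ for all $t>0$, then for every $\nu>0$,
\[
\|X(t)\|_2^2\le\kappa\,\e^{-\nu(t-t_f)}\|X(0)\|_2^2+4(1+r)^2L\epsilon^2 .
\]
\end{theorem}
\begin{proof}
Formulas \eqref{wave} and \eqref{equiv} hold for any input. Now $|h|\le\epsilon$ on $(0,\infty)$, so $H(t)\le\mathbf 1_{\{t<t_f\}}H(0)+\lambda_2t_f\epsilon^2$. Finally, $\lambda_2t_f=(1+r)L$.
\end{proof}

\section{Vehicle counting for the nonlinear system}\label{sec:nl}
The main theorem of \cite{ZZY} also asserts local exponential stability of \eqref{arz}, without naming a norm. Smallness in $L^2$ does not even keep the density positive, so we use the Lipschitz norm. For exact kernels, a general $H^2$ result is proved in \cite{CVKB} with Lyapunov functionals. We combine the count with the classical iteration along characteristics (see \cite{LY}) and give the details.

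\begin{theorem}
Assume \eqref{acc} and \eqref{small}. There are $\delta,M>0$ with the following property. If the initial data satisfy both boundary conditions and $\|(\tr,\tv)(0)\|_{W^{1,\infty}}\le\delta$, then \eqref{arz}, \eqref{law} has a unique global Lipschitz solution, and
\[
\|(\tr,\tv)(t)\|_{W^{1,\infty}}\le M\e^{-\nu t/2}\|(\tr,\tv)(0)\|_{W^{1,\infty}} .
\]
\end{theorem}

\begin{proof}
\emph{Change of variables.} Keep $n$ and $\beta$ from \eqref{count}, and let $\alpha=\e^{x/(\tau\lambda_1)}(v-V(\rho))$. From \eqref{arz} we have $v_t+(v+\rho V')v_x=(V-v)/\tau$ and $\tau\rho^\star n_t=q^\star-\rho v$. These give
\begin{equation}\label{nl}
\begin{aligned}
\alpha_t+v\alpha_x&=\frac{\tv\alpha}{\tau v^\star},&\alpha(0,t)&=\phi(\beta(0,t)),\\
\beta_t+(v+\rho V'(\rho))\beta_x&=\frac1\tau\Big(V(\rho)-v^\star-\frac{\rho}{\rho^\star}V'(\rho)\tr\Big),\quad&\beta(L,t)&=D,
\end{aligned}
\end{equation}
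where $\phi(b)=v^\star+b-V(q^\star/(v^\star+b))$ and $D=U-n(L,\cdot)$. Both source terms vanish to second order at the equilibrium. Also $\phi(0)=0$ and $\phi'(0)=-r$.

Conversely, suppose that a Lipschitz pair $(\rho,v)$ near the equilibrium satisfies \eqref{nl}. The boundary conditions and the second equation of \eqref{arz} follow at once, since $V$ is locally injective. For $m=\rho_t+(\rho v)_x$, the $\beta$ equation then reduces to $\tau\rho^\star V'(\rho)m=\int_0^xm\,d\xi$. This forces $m=0$.

The map $(\rho,v)\mapsto Y=(\alpha,\beta)$ is smooth near the equilibrium in $C([0,L])^2$. Its derivative there is $(\tr,\tv)\mapsto(\tw,\beta)$, which is invertible by \eqref{avg}. By the inverse function theorem, the speeds, the sources and $D$ are smooth functions of small $Y\in C([0,L])^2$. The identities $\tv=\beta+n$, $V(\rho)=v-\e^{-x/(\tau\lambda_1)}\alpha$ and $\tau\rho^\star n_x=\tr$ show that $Y$ and $(\tr,\tv)$ have comparable $W^{1,\infty}$ norms.

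Below, $R>0$ is small and $C$ denotes constants independent of $R$ and the data. The estimate in \eqref{key} bounds the derivative of $D$ at $0$. So for $Y,Y'$ of size $O(R)$,
\begin{equation}\label{D}
|D(Y)-D(Y')|\le2\epsilon\big(\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1\big)+CR\|Y-Y'\|_\infty .
\end{equation}

\emph{A transport estimate.} Let $\omega_\alpha$ and $\omega_\beta$ be the moduli of the waves $\tw$ and $\beta$ in \eqref{wave} for $h(t)=\e^{-\nu t/2}$. Both are comparable to $\e^{-\nu t/2}$, and
\begin{equation}\label{weights}
\omega_\alpha(0,t)=r\,\omega_\beta(0,t),\qquad
2\epsilon\int_0^L(\omega_\alpha+\omega_\beta)\,dx=\theta\,\omega_\beta(L,t).
\end{equation}
Let $(\ell^\star,\omega)$ be $(\lambda_1,\omega_\alpha)$ or $(-\lambda_2,\omega_\beta)$. Put $[f]_0=\operatorname{ess\,sup}|f|/\omega$ and, for $f$ Lipschitz in $t$, $[f]_1=\max([f]_0,[f_t]_0)$. For boundary data, $\omega$ is evaluated on that boundary.

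Consider $f_t+\ell f_x=F$, with initial value $f_0$ and inflow value $b$ agreeing at the corner. Suppose that $\ell$ is continuous and Lipschitz in $t$, with $|\ell-\ell^\star|\le CR$. The characteristic through $(x,t)$ is the graph of the solution of $\chi'(\xi)=1/\ell(\xi,\chi)$, $\chi(x)=t$. If its foot has abscissa $\xi_0$, then
\[
f(x,t)=(\text{datum at the foot})+\int_{\xi_0}^x(F/\ell)(\xi,\chi(\xi))\,d\xi .
\]
Since $\chi(\xi)=t+(\xi-x)/\ell^\star+O(R)$, the weight changes by a factor $1+O(R)$ along this curve. This proves the case $j=0$ of
\begin{equation}\label{transport}
[f]_j\le(1+CR)[b]_j+C\|f_0\|_{W^{j,\infty}}+C[F]_j .
\end{equation}
For Lipschitz $f$ and merely bounded $F$, use the formula on almost every characteristic.

If also $|\ell_t|\le CR$, then Gronwall's inequality shows that $\chi(\xi)$ is $(1+CR)$-Lipschitz in $t$, and $\xi_0$ is $C$-Lipschitz in $t$. Moreover, $\xi_0$ varies only while the foot lies on the initial line, where $\omega\ge1/C$. Difference quotients in $t$ now give \eqref{transport} for $j=1$. In this case $f$ is Lipschitz in $t$ and along characteristics, hence Lipschitz.

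\emph{Contraction.} Let $[Y]_j=\max([\alpha]_j,[\beta]_j)$, each component carrying its own weight. Let $\mathcal B$ be the set of continuous $Y$ on $[0,L]\times[0,\infty)$ with the given initial value $Y_0$ and $[Y]_1\le R$. It is complete for $[\cdot]_0$, and it contains $\e^{-\nu t/2}Y_0$ if $C\|Y_0\|_\infty\le R$.

Given $Y\in\mathcal B$, evaluate the speeds, the sources and $D$ in \eqref{nl} at $Y$. Solve the second equation for $\bar\beta$, and then the first for $\bar\alpha$ with inflow value $\phi(\bar\beta(0,t))$. The sources have $[F]_1\le CR^2$. By \eqref{D} and \eqref{weights}, $[D(Y)]_1\le(\theta+CR)R$. Apply \eqref{transport} to $\bar\beta$ and then to $\bar\alpha$, using $|\phi'|\le r+CR$ and \eqref{weights}. For $\bar Y=(\bar\alpha,\bar\beta)$ this gives
\[
[\bar Y]_1\le(\theta+CR)R+C\|Y_0\|_{W^{1,\infty}} .
\]
For $Y,Y'\in\mathcal B$, corresponding components $f,f'$ of $\bar Y,\bar Y'$ have the same initial value and satisfy
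\[
(\partial_t+\ell\partial_x)(f-f')=F-F'-(\ell-\ell')f'_x,\qquad |f'_x|\le CR .
\]
The right side has weighted norm at most $CR[Y-Y']_0$. The same two steps with $j=0$ yield
\begin{equation}\label{contr}
[\bar Y-\bar Y']_0\le(\theta+CR)[Y-Y']_0 .
\end{equation}
As $\theta<1$, there are $M_0,R_0>0$ such that $Y\mapsto\bar Y$ is a contraction of $\mathcal B$ whenever $M_0\|Y_0\|_{W^{1,\infty}}\le R\le R_0$. Its fixed point solves \eqref{nl} and has $|Y|+|Y_t|\le CR\,\e^{-\nu t/2}$. The equations give the same bound for $Y_x$. Letting $R$ decrease to $M_0\|Y_0\|_{W^{1,\infty}}$ proves the estimate.

Finally, \eqref{contr} used a small derivative bound only for $Y'$. So any other Lipschitz solution $Y$ with the same data coincides with ours on each interval $[0,t_1]$ on which $[Y]_0\le2R$. By continuity it does so for all time.
\end{proof}

\section{Example}
Condition \eqref{small} holds for some $\nu>0$ exactly when
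\[
\epsilon<\epsilon^\star:=\frac1{2(1+r)L}.
\]
The experiments of \cite{ZZY} have $L=500$ m, $\tau=60$ s, $\lambda_1=10$ m/s and $\lambda_2=20$ m/s. Then $k=1/1800\ \mathrm m^{-1}$ and $\epsilon^\star=1/3000\ \mathrm m^{-1}$. Any error below $60\%$ of the largest exact gain therefore preserves stability.

Some restriction on $\epsilon$ is necessary. Take $\hat K^w=K^w-\epsilon$ and $\hat K^v=K^v+\epsilon$. The pair $(\tw,\tv)=(-r,\e^{-x/(\tau\lambda_1)})$ has $h\equiv1$, and it is a stationary solution of the closed loop when
\[
1/\epsilon=rL+\tau\lambda_1\big(1-\e^{-L/(\tau\lambda_1)}\big).
\]
This value of $\epsilon$ is about $2.24\,\epsilon^\star$ for the data above, and it tends to $2\epsilon^\star$ as $\tau\to\infty$.

\section{Conclusion}
The backstepping controller for the ARZ model counts vehicles, and its robustness to NO approximation comes down to the scalar inequality \eqref{key}. One accuracy condition gives the same decay rate for the linearized and the nonlinear system. The argument depends on the structure of the ARZ relaxation term and on the constant inflow. For general $2\times2$ systems, the kernel theory used in \cite{VK} is still needed.

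\end{document}
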